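# From coarse observations to continuous-time diffusions: Identifiability and optimal rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric estimation of the drift and diffusion matrix of a multidimensional diffusion observed at times whose spacing does not shrink. Optimal rates have been known in dimension one since 2004, but in higher dimensions a non-reversible process need not even be identifiable. Starting from the finding of Berner et al. that diffusion samplers can be learned on coarse grids if the grids are random, we solve the problem for sufficiently smooth elliptic diffusions on the torus. A random grid identifies every such diffusion exactly when its step law is non-lattice, and a uniform grid identifies an open dense set of them. In both cases, fitting the forward and backward transitions attains the minimax rates, without logarithmic factors. The optimal rate for the diffusion matrix takes a different form in dimensions two and higher.

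## 1 Introduction

Suppose that a stationary diffusion
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sqrt{2a(X_t)}\,\mathrm dW_t \tag{1}
$$
on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ is seen only at times $t_0<t_1<\dots<t_n$, whose gaps stay bounded away from zero as $n$ grows. The task is to estimate the drift $b$ and the diffusion matrix $a$, assuming only smoothness and ellipticity. This *low-frequency* problem arises in econometrics and multiscale modeling (Hansen & Scheinkman, 1995; Crommelin & Vanden-Eijnden, 2011). It is difficult because increments over a fixed time do not approximate the coefficients.

Gobet et al. (2004) found the minimax rates for scalar reflected diffusions, which are always reversible. In higher dimensions, Nickl (2024) and Alberti et al. (2025) obtained convergence rates for the reversible model with generator $\nabla\cdot(\sigma\nabla)$ and one unknown scalar function $\sigma$. To our knowledge, the optimal rate for $\sigma$ has remained open, and no rate has been known for the general model (1). One obstacle is *aliasing*. For example, a constant drift that carries Brownian motion once around the torus per step is invisible. (Further literature is discussed in Appendix A.)

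Our approach comes from the work of Berner et al. (2026) on diffusion samplers. They found experimentally that a sampler trained on a coarse uniform grid performs poorly on a fine grid, while one trained on equally coarse *random* grids transfers well. They also proved that one-step consistency between a forward and a backward policy reduces, as the step vanishes, to Nelson's identity and the Fokker-Planck equation. We use both ideas. Random steps let us pass from consistency on a coarse grid to consistency in the continuous-time limit. Nelson's identity then determines which part of the diffusion matrix is hardest to recover.

Our contributions are as follows.

1. We characterize the step laws that eliminate aliasing (Prop. 3.1), and show that generic diffusions have no aliases even on a uniform grid (Prop. 3.2).
2. In the absence of aliases, we prove a Lipschitz stability estimate (Prop. 3.3) and construct an estimator attaining the rates in Table 1 (Prop. 3.4).
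3. We prove matching lower bounds near every parameter (Prop. 3.5). We also obtain the minimax rates in the reflected model of Nickl (2024) and its anisotropic extension (Prop. 3.6).

**Table 1:** Minimax rates in root mean squared $L^2$ error, for $b\in H^s$ and $a\in H^{s+1}$. For $d=1$, the first two rows are the rates of Gobet et al. (2004).

| Unknown | Rate |
|---|---|
| Drift $b$ | $r_n^{\rm drift}=n^{-s/(2s+4+d)}$ |
| Isotropic diffusion $a=\sigma I$ | $r_n^{\rm iso}=n^{-(s+1)/(2s+4+d)}$ |
| Diffusion matrix $a$, for $d\ge2$ | $r_n^{\rm mat}=n^{-(s+1)/(2s+6+d)}$ |

## 2 Stationary diffusions in discrete and continuous time

We write $\|\cdot\|_k$ for the norm of the Sobolev space $H^k(\mathbb T^d)$, $k\in\mathbb R$, and fix $s>2+d/2$. The standard estimates we use are collected in §B.1.

### 2.1 Discrete-time setting: Forward and backward policies

The gaps $\Delta t_i=t_i-t_{i-1}$ are observed, independent of $X$, and i.i.d. with a known law $\nu$ supported in $[t_-,t_+]\subset(0,\infty)$. A uniform grid corresponds to $\nu=\delta_\tau$. We call $\nu$ *lattice* if its support lies in $\tau\mathbb Z$ for some $\tau>0$.

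Let $\widehat X_i=X_{t_i}$, and let $p$ be the stationary density. The forward and backward policies for a step of length $t$ are
$$
P_tf(x)=\mathbb E[f(X_t)\mid X_0=x],\qquad \overleftarrow P_tf(x)=\mathbb E[f(X_0)\mid X_t=x].
$$
Detailed balance between the two policies says that they are adjoint in $L^2(p)$.

**One-step statistics.** Enumerate as $(w_j,f_j)_{j\ge0}$ all pairs in which $w(t)=(t/t_+)^q$ for an integer $q\ge0$, and $f(x)$ is $\cos(\xi\cdot x)$ or $\sin(\xi\cdot x)$ for some $\xi\in\mathbb Z^d$. Take $w_0=f_0=1$. Define
$$
u_j=\int w_j(t)P_tf_j\,\nu(\mathrm dt),\qquad U_j=p\,u_j,
$$
and define $\overleftarrow u_j,\overleftarrow U_j$ in the same way from $\overleftarrow P_t$. In particular, $U_0=p$. The signed measures
$$
V_j=\frac1n\sum_{i=1}^n w_j(\Delta t_i)f_j(\widehat X_i)\,\delta_{\widehat X_{i-1}},\qquad
\overleftarrow V_j=\frac1n\sum_{i=1}^n w_j(\Delta t_i)f_j(\widehat X_{i-1})\,\delta_{\widehat X_i} \tag{2}
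$$
are unbiased estimates of $U_j$ and $\overleftarrow U_j$.

### 2.2 Continuous-time setting: Generators

Let $\mathcal P$ be the open convex set of $\theta=(a,b)\in H^{s+1}\times H^s$ for which $a(x)$ is symmetric and positive definite at every $x$. For any symmetric matrix field $\alpha$ and vector field $\beta$, write
$$
L_h=\alpha:\nabla^2+\beta\cdot\nabla,\qquad h=(\alpha,\beta).
$$
The generator of (1) is $L=L_\theta$, so that $P_t=e^{tL}$. Primes denote objects belonging to a second parameter $\theta'$. The sets
$$
\Theta_R=\{\theta:\ \|a\|_{s+1}+\|b\|_s\le R,\ a\ge R^{-1}I\}
$$
are compact in $L^2$. A *class* is an $L^2$-closed subset of some $\Theta_R$, for example a small closed ball in $\mathcal P$.

**Reverse process.** Computing the adjoint of $L$ in $L^2(p)$ shows that $\overleftarrow P_t$ has parameter $\overleftarrow\theta=(a,\overleftarrow b)$, where
$$
b+\overleftarrow b=2\,\nabla\cdot a+2a\nabla\log p. \tag{3}
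$$
This is Nelson's identity (Nelson, 1967) for state-dependent noise. We call $\theta$ *reversible* if $\overleftarrow\theta=\theta$.

### 2.3 From generators to policies

For $\theta,\theta'\in\mathcal P$, define the *one-step discrepancy*
$$
D_t[h]=\int_0^tP'_{t-r}\,L_h\,P_r\,\mathrm dr. \tag{4}
$$
Duhamel's formula gives $P'_t-P_t=D_t[\theta'-\theta]$. When $\theta'=\theta$, the discrepancy is the derivative of the policy in direction $h$.

**Definition 2.1 (Aliases).** An *alias* of $\theta$ is a parameter $\theta'\ne\theta$ with $P_t'=P_t$ for all $t\in\operatorname{supp}\nu$. An *infinitesimal alias* is a nonzero $h\in H^s$ such that, with $\theta'=\theta$, we have $D_t[h]=0$ for all $t\in\operatorname{supp}\nu$. For classes $\mathcal K_0\subset\mathcal K$, we say that $\mathcal K_0$ is *alias-free in* $\mathcal K$ if no member of $\mathcal K_0$ has an alias in $\mathcal K$ or an infinitesimal alias.

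## 3 Identifiability and optimal rates

All proofs are given in §B.2.

### 3.1 Absence of aliases

**Random grids: Coarse steps determine the continuous-time limit.**

**Proposition 3.1 (Non-lattice grids).** *If $\nu$ is non-lattice, no $\theta\in\mathcal P$ has an alias or an infinitesimal alias. If $\nu$ is lattice, some $\theta\in\mathcal P$ has an alias.*

The reason is that the step lengths at which (4) vanishes are closed under differences. Subtracting coarse steps produces arbitrarily fine ones, at which the discrepancy reveals $L_h$. The result covers uniformly distributed gaps, the i.i.d. version of the Random scheme of Berner et al. (2026). Two step lengths with irrational ratio also suffice.

**Uniform grids: Aliasing is exceptional.**

**Proposition 3.2 (Arbitrary grids).** *For every $\nu$, including $\nu=\delta_\tau$, the following hold.*

*(a) There is an open dense set $\mathcal G\subset\mathcal P$ whose members have no alias in $\mathcal P$ and no infinitesimal alias. It is also dense among the isotropic parameters, and among those with $a=I$.*

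*(b) A reversible parameter has no reversible alias and no infinitesimal alias.*

### 3.2 Stability and estimation

**The estimator.** Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\Pi_l$ project onto the frequencies with $2^l\le\langle\xi\rangle<2^{l+1}$. Choose integers $l_1,l_2\ge0$ with $2^{l_1}\asymp n^{1/(2s+4+d)}$ and $2^{l_2}\asymp n^{1/(2s+6+d)}$. Set
$$
m=-2-\tfrac d2,\qquad \epsilon=\tfrac14\min\{1,s+m\},\qquad \omega_l=2^{-\epsilon|l-l_1|}+2^{-\epsilon|l-l_2|}.
$$
We use the weighted Sobolev norms
$$
|g|_k^2=\sum_{l\ge0}\omega_l^2\,4^{lk}\,\|\Pi_lg\|_0^2,
$$
whose weights serve only to avoid logarithmic losses. Families of statistics are compared by
$$
\mathcal D(U,U')^2=\sum_{j\ge0}2^{-j}\Big(|U_j-U'_j|_{-d/2}^2+|\overleftarrow U_j-\overleftarrow U'_j|_{-d/2}^2\Big).
$$
Given a class $\mathcal K$, let $\hat\theta=(\hat a,\hat b)$ minimize $\mathcal D(V,U(\theta))$ over $\theta\in\mathcal K$ to within $n^{-1/2}$. A measurable choice exists because $\mathcal D$ is the distance of a separable Hilbert space.

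**Proposition 3.3 (Lipschitz stability).** *Let $\mathcal K_0$ be alias-free in $\mathcal K$. There is a constant $C$, independent of $n$, such that for all $\theta\in\mathcal K_0$ and $\theta'\in\mathcal K$,*
$$
|a'-a|_m+|b'-b|_m+|\nabla\cdot(a'-a)|_m\le C\,\mathcal D(U,U').
$$

Each policy determines its own coefficients with a loss of two derivatives. Combining the two drifts through (3) controls $\nabla\cdot a$ with the same loss, which saves one derivative when $a$ is isotropic.

**Proposition 3.4 (Upper bounds).** *Let $\mathcal K_0$ be alias-free in $\mathcal K$. Uniformly over $\theta\in\mathcal K_0$,*
$$
\mathbb E\|\hat b-b\|_0^2+\mathbb E\|\nabla\cdot(\hat a-a)\|_0^2\le C(r_n^{\rm drift})^2,\qquad \mathbb E\|\hat a-a\|_0^2\le C(r_n^{\rm mat})^2.
$$
*If every member of $\mathcal K$ is isotropic, then $\mathbb E\|\hat a-a\|_0^2\le C(r_n^{\rm iso})^2$.*

For non-lattice $\nu$, we may take $\mathcal K_0=\mathcal K=\Theta_R$. On a uniform grid, the estimator over $\Theta_R$ attains these rates locally uniformly on $\mathcal G\cap\Theta_R$. For a class of reversible parameters, we may take $\mathcal K_0=\mathcal K$ on any grid.

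**Proposition 3.5 (Lower bounds).** *Let $\mathcal B\subset\mathcal P$ be a ball of positive radius around any $\theta_0\in\mathcal P$. There is $c>0$ such that, for all large $n$ and all estimators, the following hold.*

*(a) In every dimension,*
$$
\sup_{\mathcal B}\mathbb E\|\hat b-b\|_0^2\ge c(r_n^{\rm drift})^2,\qquad \sup_{\mathcal B}\mathbb E\|\hat a-a\|_0^2\ge c(r_n^{\rm iso})^2.
$$
*If $\theta_0$ is isotropic, reversible, or both, the suprema may be restricted accordingly.*

*(b) If $d\ge2$, then $\sup_{\mathcal B}\mathbb E\|\hat a-a\|_0^2\ge c(r_n^{\rm mat})^2$, even when $b$ and $p$ are known. If $\theta_0$ is reversible, the supremum may be restricted to reversible parameters.*

*(c) If $d\ge2$, the bound for the drift holds even when $a$ and $p$ are known.*

The slower rate in (b) comes from divergence-free perturbations of $pa$, which change neither drift in (3). In dimension one, the only such perturbations are constants.

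**Reflecting boundaries.** Let $O\subset\mathbb R^d$ be a bounded, connected, smooth domain, and let $O_0\Subset O$ be nonempty and open. Consider the stationary, normally reflected diffusion with generator $\nabla\cdot(a\nabla)$. Assume $\|a\|_{H^{s+1}(O)}\le R$, $a\ge R^{-1}I$, and $a=I$ outside $O_0$, where $R>\max\{1,\|I\|_{H^{s+1}(O)}\}$. For isotropic $a$ this is, up to normalization, the model of Nickl (2024).

**Proposition 3.6 (Reflected diffusions).** *For every $\nu$, the minimax rate in this model is $r_n^{\rm iso}$ over isotropic $a$. If $d\ge2$, it is $r_n^{\rm mat}$ over matrix-valued $a$.*

## 4 Conclusion

We have determined the minimax rates for estimating a general elliptic diffusion on the torus from low-frequency data. Randomizing a coarse grid does not change the local rates. Its benefit is that the rates hold uniformly, with no exceptional parameters.

The results require $s>2+d/2$, and reflecting boundaries are treated only for generators in divergence form. The stability constants come from compactness and are not explicit, and we make no claim about the cost of computing $\hat\theta$. Natural next questions are adaptation to unknown $s$, rougher coefficients, and how the constants grow as $\nu$ approaches a lattice law.

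## A Additional related work

**Low-frequency estimation.** In dimension one, Chorowski & Trabs (2016) extended the spectral method of Gobet et al. (2004) to random gaps, and Nickl & Söhl (2017) proved posterior contraction rates. In higher dimensions, Nickl (2024) obtained logarithmic rates for a scalar diffusivity, and polynomial rates under a condition on an eigenfunction. Alberti et al. (2025) removed that condition, and Giordano & Wang (2025) developed algorithms for the same model. Consistency without rates is known for gradient drifts (Gugushvili & Spreij, 2014) and when identifiability is assumed (Koskela et al., 2019).

**Aliasing.** Phillips (1973) and Hansen & Sargent (1983) studied aliasing in linear systems. That random sampling can prevent it is classical in spectral analysis (Shapiro & Silverman, 1960), and Duffie & Glynn (2004) used random times for parametric estimation of Markov processes. The commutation relation in our proof of Prop. 3.2 underlies the moment conditions of Hansen & Scheinkman (1995). We show that it generically determines a multidimensional diffusion up to a change of time scale.

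**Inverse problems.** Recovering coefficients pointwise from solutions whose derivatives span is a method of Bal & Uhlmann (2013), and Lemma B.2 is a semigroup version of it. Deducing Lipschitz stability from injectivity of a map and of its derivative is a known argument for finite-dimensional parameters (Bourgeois, 2013). Here the smoothing remainder in Lemma B.1 takes the place of finite dimensionality.

## B Theory details

### B.1 Standard estimates

Constants are uniform over $\Theta_R$ and over bounded time intervals, and never depend on $n$.

**Products.** If $r>d/2$ and $|k|\le r$, then $\|gu\|_k\le C\|g\|_r\|u\|_k$. Moreover, composition with a smooth function preserves boundedness in $H^r$, provided the values stay in a compact subset of its domain. Thus, for $|k|\le s$,
$$
\|L_hu\|_k\le C\|h\|_k\|u\|_{s+2},\qquad \|L_hu\|_k\le C\|h\|_s\|u\|_{k+2}. \tag{5}
$$

**Semigroups.** For $|k|\le s$, the operator $L$ generates a strongly continuous analytic semigroup on $H^k$ with domain $H^{k+2}$, and $\|u\|_{k+2}\le C(\|Lu\|_k+\|u\|_k)$. By interpolation and composition,
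$$
\|P_t\|_{H^k\to H^l}\le Ct^{-(l-k)/2},\qquad -s\le k\le l\le s+2. \tag{6}
$$

For $k=0$, generation is classical and is preserved by perturbations bounded from $H^1$ to $L^2$ (Lunardi, 1995). Other $k$ reduce to this case by the usual commutator argument. Separating comparable from non-comparable frequencies gives
$$
|\langle\xi\rangle^k-\langle\zeta\rangle^k|\,\langle\zeta\rangle^{1-k}\le C\langle\xi-\zeta\rangle+C\langle\xi-\zeta\rangle^{s+1}\big(\langle\xi\rangle^{-s}+\langle\zeta\rangle^{-s}\big).
$$
Put $\Lambda=(1-\Delta)^{1/2}$. Young's inequality and Cauchy-Schwarz then yield $\|[\Lambda^k,a]u\|_0\le C\|a\|_{s+1}\|u\|_{k-1}$. Hence $\Lambda^kL\Lambda^{-k}-a:\nabla^2$ is bounded from $H^1$ to $L^2$.

We record three consequences.

- **Injectivity.** If $P_tf=0$, then $P_rf=0$ for $r\ge t$. Analyticity extends this to all $r>0$, so $f=0$.
- **Continuity in $\theta$.** Suppose $\theta_i\to\theta$ in $L^2$ within $\Theta_R$, and $f$ is smooth. Duhamel's formula and interpolation give $P_t^{\theta_i}f\to P_tf$ in $H^l$ for every $l<s+2$, uniformly in bounded $t$. By density, the semigroups converge strongly on $H^k$ for $|k|\le s$.
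- **Analyticity in $\theta$.** For $t>0$ and $|k|\le s$, the map $\theta\mapsto P_t\in\mathcal L(H^k,H^{k+2})$ is real analytic on $\mathcal P$. Indeed, on the contour in $P_t=\frac1{2\pi i}\int e^{t\lambda}(\lambda-L)^{-1}\mathrm d\lambda$, the resolvent is uniformly bounded from $H^k$ to $H^{k+2}$. By (5), its Neumann series in $L_h$ converges uniformly there for small $\|h\|_s$.

**Densities.** For $t\in[t_-/4,t_+]$, the transition density lies between two positive constants (Aronson, 1968). There is therefore a unique invariant density $p$, with the same bounds. The dual of (6) gives $\|p\|_s\le C$. Elliptic regularity for
$$
\nabla\cdot(a\nabla p)=\nabla\cdot\big((b-\nabla\cdot a)p\big)
$$
then gives $\|p\|_{s+1}\le C$. By (3), reversal maps $\Theta_R$ into some $\Theta_{R'}$.

**Weighted norms.** Since $\omega_i/\omega_l\le2^{\epsilon|i-l|}$,
$$
c\,\omega_0\|g\|_{k-\epsilon}\le|g|_k\le C\omega_0\|g\|_{k+\epsilon}. \tag{7}
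$$
Suppose a linear map $A$ is bounded from $H^{k+\rho}$ to $H^{k'+\rho}$ for both $\rho=\pm2\epsilon$. Then $2^{ik'-lk}\|\Pi_iA\Pi_l\|\le C2^{-2\epsilon|i-l|}$, and Schur's test gives
$$
|Ag|_{k'}\le C|g|_k. \tag{8}
$$

### B.2 Proofs of the main results

#### Proof of Proposition 3.1

Let $\theta,\theta'\in\mathcal P$ and $h\in H^s$, so that $D_t=D_t[h]$ is bounded from $H^2$ to $L^2$. Suppose $\nu$ is non-lattice and $D_t=0$ on $\operatorname{supp}\nu$. We show that $h=0$. Taking $h=\theta'-\theta$ then excludes aliases, and taking $\theta'=\theta$ excludes infinitesimal aliases.

Splitting the integral (4) gives
$$
D_{t+r}=P'_tD_r+D_tP_r.
$$
If $D_t=0$, injectivity of $P'_t$ shows that $D_{t+r}=0$ exactly when $D_r=0$. So $\{t>0:D_t=0\}$ is the positive part of a subgroup of $\mathbb R$. This subgroup contains $\operatorname{supp}\nu$, hence is not cyclic, hence has arbitrarily small positive elements. Since $t^{-1}D_tf\to L_hf$ in $L^2$ as $t\to0$, we obtain $L_h=0$, and so $h=0$.

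If $\operatorname{supp}\nu\subset\tau\mathbb Z$, then $(I,0)$ and $(I,2\pi e_1/\tau)$ are aliases. ∎

#### Proof of Proposition 3.2

Fix $\tau\in\operatorname{supp}\nu$ and write $P=P_\tau$. Say that $h\in H^s$ *commutes* if $L_hP=PL_h$ on $H^2$. Every alias $\theta'$ commutes, because $P=e^{\tau L'}$. Every infinitesimal alias commutes too: integrating the derivative of $r\mapsto P_{\tau-r}L_hP_rf$ for smooth $f$ gives
$$
L_hPf-PL_hf=D_\tau[h]Lf-LD_\tau[h]f=0.
$$

**Part (b).** If $\theta$ is reversible, $L$ is self-adjoint in $L^2(p)$, has discrete spectrum, and has the same eigenspaces as $P$. A reversible alias would have the same invariant density, so $L'=\tau^{-1}\log P=L$, a contradiction.

If $h$ commutes, $L_h$ preserves these eigenspaces. Hence $D_\tau[h]f=\tau PL_hf$ for every eigenfunction $f$. Eigenfunctions span a dense subspace of $H^2$ and $P$ is injective, so $D_\tau[h]=0$ forces $h=0$.

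**Part (a).** Call $\theta$ *rigid* if only multiples of $\theta$ commute, and let $\mathcal G$ be the set of rigid parameters.

An alias of a rigid $\theta$ must be $c\theta$ with $c>0$. Then $P_{c\tau}=P_\tau$, so $P_{|c-1|\tau}$ is the identity by injectivity. Since $P_t$ is compact for $t>0$, this forces $c=1$. An infinitesimal alias must also be $c\theta$, and $D_\tau[c\theta]=c\tau LP$ vanishes only for $c=0$. It remains to prove openness and density.

*Step 1: A Fredholm criterion.* Let $\mathcal H=\{(\alpha,\beta)\in L^2:\int\operatorname{tr}\alpha=0\}$. Choose $c_j>0$ with $\sum_jc_j^2\|f_j\|_{s+2}^2<\infty$, and define
$$
A_\theta:\mathcal H\to\ell^2(L^2),\qquad A_\theta h=\big(c_j(L_hPf_j-PL_hf_j)\big)_j.
$$
Lemma B.2, applied with $\nu=\delta_\tau$, provides $g_j\in H^s$ with
$$
h=\sum_{j\le J}g_j\,(L_hPf_j-PL_hf_j)+\sum_{j\le J}g_j\,PL_hf_j.
$$
The last sum maps $L^2$ boundedly into $H^s$, so it is compact on $L^2$. Thus $A_\theta$ has closed range and a finite-dimensional kernel contained in $H^s$.

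Consequently, $F_\theta=A_\theta^*A_\theta$ is a self-adjoint Fredholm operator. It depends analytically on $\theta$ by §B.1. Any commuting $h$ can be moved into $\mathcal H$ by subtracting a multiple of $\theta$. So $\theta$ is rigid exactly when $F_\theta$ is invertible, and $\mathcal G$ is open.

*Step 2: One rigid parameter.* Let $\theta_*=(I,\nabla\phi)$, where
$$
\phi(x)=\eta\Big(\cos(x_1+\dots+x_d)+\sum_i\cos x_i\Big),\qquad \Phi=\Delta\phi+\tfrac12|\nabla\phi|^2.
$$
For small $\eta>0$, the Fourier coefficients of $\Phi$ at $e_1,\dots,e_d$ and at $e_1+\dots+e_d$ are nonzero.

Suppose $h=(\alpha,\beta)\in\mathcal H\cap H^s$ commutes. As $\theta_*$ is reversible, $L_h$ preserves the eigenspaces of $L$. Their span is dense in $H^4$, so $[L,L_h]=0$. Since $h\in C^2$, we may compare coefficients in this identity.

- The third-order terms give $\sum\partial_k\alpha_{ij}\,v_iv_jv_k=0$ for all $v\in\mathbb R^d$. The Fourier coefficient $\alpha_\xi$ therefore satisfies $(\xi\cdot v)\,v^\top\alpha_\xi v=0$ for all $v$. So $\alpha$ is constant, and it is traceless because $h\in\mathcal H$.
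- The second-order terms give $\sum v_iv_j\,\partial_i(\beta-\alpha\nabla\phi)_j=0$. By the same argument, $\beta=\alpha\nabla\phi+\gamma$ for a constant vector $\gamma$.
- The first-order terms now read
$$
\alpha\nabla\Phi=\nabla\big(\alpha:\nabla^2\phi+\tfrac12\nabla\phi\cdot\alpha\nabla\phi+\gamma\cdot\nabla\phi\big).
$$

By the last identity, every nonzero frequency of $\Phi$ is an eigenvector of $\alpha$. Hence $\alpha$ is a scalar matrix, and $\alpha=0$. The identity reduces to $\nabla(\gamma\cdot\nabla\phi)=0$, whose Fourier coefficients at $e_1,\dots,e_d$ give $\gamma=0$. Thus $\theta_*$ is rigid.

*Step 3: Density.* We use the analytic Fredholm theorem: if a real-analytic family of index-zero Fredholm operators on an interval is invertible at one point, it is invertible outside a discrete set. Apply it to $F$ along the segment from any $\theta\in\mathcal P$ to $\theta_*$. All but finitely many points of the segment are rigid. The segment preserves isotropy and the condition $a=I$, which proves all three density claims. ∎

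#### Proof of Proposition 3.3

Write $E=\mathcal D(U,U')$ and $T_jh=\int w_j(t)D_t[h]f_j\,\nu(\mathrm dt)$, so that $T_j(\theta'-\theta)=u_j'-u_j$. We have $U_0=p$ and
$$
u'_j-u_j=\frac{(U'_j-U_j)-u_j(p'-p)}{p'}.
$$
Since $m+2=-d/2$, (8) gives, for each fixed $j$,
$$
|p'-p|_{m+2}+|u'_j-u_j|_{m+2}+|\overleftarrow u'_j-\overleftarrow u_j|_{m+2}\le C_jE. \tag{9}
$$

Lemmas B.1 and B.2 combine to give, for every $h\in H^{-s}$,
$$
h=-\sum_{j\le J}g_j\,L'T_jh+Kh, \tag{10}
$$
where $Kh=\sum_{j\le J}g_j\int w_j(t)R_t[h]f_j\,\nu(\mathrm dt)$. For $|k|\le s$, the operator $K$ is uniformly bounded from $H^k$ to $H^{\min(k+1,s)}$. Using (7), (8) and $3\epsilon\le1$, we obtain
$$
|h|_m\le C\sum_{j\le J}|T_jh|_{m+2}+C\omega_0\|h\|_{m-2\epsilon}. \tag{11}
$$

*Step 1: Unweighted stability.* Put $k=m-2\epsilon$, and note that $d/2<|k-\epsilon|<s$. We claim that for some $J'$ and $C$,
$$
\|\theta'-\theta\|_k\le C\sum_{j\le J'}\|u'_j-u_j\|_{k+2}\qquad(\theta\in\mathcal K_0,\ \theta'\in\mathcal K). \tag{12}
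$$
Otherwise, there are pairs $\theta_i\ne\theta'_i$, with associated operators $T_j^{(i)}$, such that
$$
h_i=\frac{\theta_i'-\theta_i}{\|\theta_i'-\theta_i\|_k}\quad\text{satisfies}\quad\sum_{j\le i}\|T_j^{(i)}h_i\|_{k+2}\le\frac1i.
$$
Pass to a subsequence along which $\theta_i\to\theta\in\mathcal K_0$, $\theta'_i\to\theta'\in\mathcal K$, and $h_i\to h$ in $H^{k-\epsilon}$. By (10), we have $1\le o(1)+C\|h_i\|_{k-\epsilon}$, so $h\ne0$.

The product estimate, continuity in $\theta$, and dominated convergence give $T_j^{(i)}h_i\to T_jh$ in $H^{k-\epsilon}$. Hence $T_jh=0$ for every $j$. Polynomials are dense in $C[t_-,t_+]$ and $t\mapsto D_t[h]f$ is continuous. It follows that $D_t[h]f=0$ for all $t\in\operatorname{supp}\nu$ and all trigonometric polynomials $f$.

If $\theta'\ne\theta$, then $h$ is a nonzero multiple of $\theta'-\theta$, so $\theta'$ is an alias of $\theta$. If $\theta'=\theta$, then (10) reads $h=Kh$. Iterating gives $h\in H^s$, so $h$ is an infinitesimal alias. Both cases are excluded, which proves (12).

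*Step 2: The forward policy.* Now let $h=(\alpha,\beta)=\theta'-\theta$. By (12), (7) and (9), we have $\omega_0\|h\|_{m-2\epsilon}\le CE$. So (11) yields
$$
|h|_m\le CE. \tag{13}
$$

*Step 3: The backward policy.* Let $\overleftarrow h=(\alpha,\overleftarrow\beta)$ be the difference of the reversed parameters. Subtracting the two instances of (3) gives
$$
\beta+\overleftarrow\beta-2\nabla\cdot\alpha=2\alpha\nabla\log p'+2a\nabla(\log p'-\log p). \tag{14}
$$
The function $\log p'-\log p$ is $p'-p$ times a function bounded in $H^{s+1}$. By (8), (9) and (13), the right side of (14) therefore has $|\cdot|_m$-norm at most $CE$. In particular, $|\overleftarrow h|_{m-1}\le CE$.

Estimate (11) did not use the absence of aliases, so it also applies to the reversed parameters in $\Theta_{R'}$:
$$
|\overleftarrow h|_m\le CE+C\omega_0\|\overleftarrow h\|_{m-2\epsilon}.
$$
Interpolation between $H^{m-\epsilon}$ and $H^{m-1-\epsilon}$, followed by (7), gives for every $\eta>0$
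$$
\omega_0\|\overleftarrow h\|_{m-2\epsilon}\le\eta|\overleftarrow h|_m+C_\eta|\overleftarrow h|_{m-1}.
$$
Taking $\eta$ small, we get $|\overleftarrow h|_m\le CE$. Returning to (14) gives $|\nabla\cdot\alpha|_m\le CE$. ∎

#### Proof of Proposition 3.4

The transition density of the chain $(\widehat X_i)$ is at least $c\,p(y)$. Its transition operator therefore has norm at most $1-c$ on the mean-zero functions in $L^2(p)$.

Pair either measure in (2) with a function of unit $L^2$ norm. The summands have bounded second moments and geometrically decaying covariances, so the variance is at most $C/n$, uniformly in $j$. Since $\Pi_l$ has rank at most $C2^{ld}$,
$$
\mathbb E\,\mathcal D(V,U(\theta))^2\le\frac Cn\sum_l\omega_l^2\le\frac Cn.
$$
The definition of $\hat\theta$ gives $\mathcal D(U(\hat\theta),U(\theta))\le2\mathcal D(V,U(\theta))+n^{-1/2}$. By Prop. 3.3,
$$
\mathbb E\big[|\hat a-a|_m^2+|\hat b-b|_m^2+|\nabla\cdot(\hat a-a)|_m^2\big]\le C/n.
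$$
In the isotropic case, the divergence of $(\hat\sigma-\sigma)I$ is $\nabla(\hat\sigma-\sigma)$. So we also have $\mathbb E|\hat a-a|_{m+1}^2\le C/n$.

For $N\in\{2^{l_1},2^{l_2}\}$, $k\le-\epsilon$ and $r>0$, splitting at frequency $N$ gives
$$
\|g\|_0\le CN^{-k}|g|_k+CN^{-r}\|g\|_r.
$$
Both $\theta$ and $\hat\theta$ lie in $\Theta_R$, so the following choices complete the proof.

- For $b$ and $\nabla\cdot a$, take $(k,r,N)=(m,s,2^{l_1})$. The root mean squared error is of order $N^{2+d/2}n^{-1/2}+N^{-s}\asymp r_n^{\rm drift}$.
- For general $a$, take $(m,s+1,2^{l_2})$. The error is of order $N^{2+d/2}n^{-1/2}+N^{-s-1}\asymp r_n^{\rm mat}$.
- For isotropic $a$, take $(m+1,s+1,2^{l_1})$. The error is of order $N^{1+d/2}n^{-1/2}+N^{-s-1}\asymp r_n^{\rm iso}$. ∎

#### Proof of Proposition 3.5

Let $p$ be the invariant density of $\theta_0$. For a matrix field $M$, perturb the generator by $p^{-1}\nabla\cdot(M\nabla)$. This preserves $p$ and changes the parameter by
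$$
\Big(\frac{M+M^\top}{2p},\ \frac{\nabla\cdot M}{p}\Big),\qquad (\nabla\cdot M)_j=\sum_i\partial_iM_{ij}.
$$
The reversed parameter changes in the same way, with $M^\top$ in place of $M$. In particular, symmetric $M$ preserve reversibility.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For parts (a), (b) and (c), respectively, take
$$
B=(\Delta\psi)I,\qquad B=(\Delta\psi)I-\nabla^2\psi,\qquad B=(\Delta\psi)(e_1e_2^\top-e_2e_1^\top).
$$
The first choice preserves isotropy. The second is symmetric, divergence-free, and nonzero for $d\ge2$, so it changes only $a$. The third is antisymmetric, so it changes only the drifts.

Choose $Q\asymp N^d$ disjoint cubes $x_q+(0,1/N)^d$, and put
$$
M_z(x)=\kappa\sum_{q=1}^Qz_q\,B(N(x-x_q)),\qquad z\in\{0,1\}^Q,\qquad \kappa=c_0N^{-s-1}.
$$
Interpolation between integer orders gives $\|M_z\|_{s+1}\le Cc_0$. For small $c_0$, all the perturbed parameters therefore lie in $\mathcal B$.

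If $z$ and $z'$ differ in one coordinate, $M=M_{z'}-M_z$ is a single bump. Its entries are combinations of second derivatives of a rescaled $\psi$, so
$$
\|M\|_{-k}\le C\kappa N^{-k-d/2},\qquad k=1,2.
$$
By Lemma B.3, the Kullback-Leibler divergence between the corresponding laws of the data is at most
$$
Cn\|M\|_{-1}^2\le Cc_0^2\,nN^{-2s-4-d}\quad\text{in (a) and (c)},
$$
$$
Cn\|M\|_{-2}^2\le Cc_0^2\,nN^{-2s-6-d}\quad\text{in (b)}.
$$
Take $N\asymp n^{1/(2s+4+d)}$ and $N\asymp n^{1/(2s+6+d)}$, respectively. For small $c_0$, these divergences are at most $1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then states that every estimator of $z$ has worst-case expected Hamming error at least $cQ$.

Flipping $z_q$ affects only the $q$-th cube. It changes $a$ by at least $c\kappa^2N^{-d}$ in squared $L^2$ norm in (a) and (b). It changes $b$ by at least $c\kappa^2N^{2-d}$ in (a) and (c). Given an estimator of either coefficient, estimate each $z_q$ by the nearer candidate on its cube. This shows that the squared risks are at least $c\kappa^2$ for $a$ and $c\kappa^2N^2$ for $b$, which are the stated bounds. ∎

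#### Proof of Proposition 3.6

Here $p$ is constant, $b=\nabla\cdot a$, and the process is reversible. Replace the Fourier basis by the eigenbasis of the Neumann Laplacian $\Delta_{\rm N}$, and define $H^k$ and $\Pi_l$ spectrally. As test functions $f_j$, use the eigenfunctions scaled to supremum norm one. All perturbations $h$, including the limit in the proof of (12), are supported in $\overline{O_0}$. We verify the ingredients used above.

*Products.* For $\chi\in C_c^\infty(O)$, multiplication by $\chi$ is bounded in both directions between the spectral $H^k$ and $H^k(\mathbb R^d)$. This holds for even $k\ge0$ by elliptic regularity, and for all $k$ by interpolation and duality. The product estimates therefore hold when one factor has fixed compact support in $O$. Since $p$ is constant, these are the only products needed.

*Semigroups.* The coefficients of $L-\Delta_{\rm N}$ are supported in $\overline{O_0}$. By interior regularity, $1-L:H^{k+2}\to H^k$ is an isomorphism for $0\le k\le s$, with uniform bounds. The spectral scales of $L$ and $\Delta_{\rm N}$ thus agree for $|k|\le s+2$, and the spectral theorem gives analyticity in time and (6).

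*Densities and ranks.* The two-sided Gaussian bounds for Neumann heat kernels (Gyrya & Saloff-Coste, 2011) place the transition density between positive constants on $[t_-/4,t_+]$. Weyl's law gives $\operatorname{rank}\Pi_l\le C2^{ld}$.

Lemmas B.1 and B.3 and Prop. 3.2(b) now hold with the same proofs. In Lemma B.2, let $x$ range over a compact neighborhood of $\overline{O_0}$ in $O$. Multiply each $g_j$ by a cutoff $\chi$ that is supported there and equals one near $\overline{O_0}$.

Steps 1 and 2 of the proof of Prop. 3.3 then give (13), which already controls $\nabla\cdot\alpha=\beta$. For $\alpha=vI$, the identity $v=(1-\Delta_{\rm N})^{-1}(v-\nabla\cdot(\chi\nabla v))$ and (8) give $|v|_{m+1}\le CE$. The upper bounds follow as in Prop. 3.4.

For the lower bounds, use constructions (a) and (b) of Prop. 3.5 at $a=I$, with all cubes inside $O_0$. They remain in the model because $M_z$ is symmetric and $p$ is constant. ∎

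### B.3 Technical lemmas

**Lemma B.1 (The discrepancy over a coarse step).** *Let $\theta,\theta'\in\Theta_R$, $t\in[t_-/2,t_+]$, $|k|\le s$, $h\in H^k$ and $f\in H^{s+2}$. Then*
$$
L_hP_tf=-L'D_t[h]f+R_t[h]f,
$$
*where $R_t[h]f$ is linear in $h$ and*
$$
\|D_t[h]f\|_{k+2}+\|R_t[h]f\|_{k+1}\le C\|h\|_k\|f\|_{s+2}.
$$

*Proof.* Normalize $\|h\|_k=\|f\|_{s+2}=1$ and set $y(r)=L_hP_rf$. By (5) and (6), $y$ is bounded in $H^k$ on $[0,t]$. On $[t/2,t]$, its derivative $\dot y(r)=L_hP_rLf$ is continuous and bounded in $H^k$.

Split (4) at $t/2$ and integrate by parts on the second half. This shows that $D_t[h]f$ lies in the domain $H^{k+2}$ of $L'$, and that $L'D_t[h]f=-y(t)+R_t[h]f$, where
$$
R_t[h]f=\int_0^{t/2}L'P'_{t-r}\,y(r)\,\mathrm dr+P'_{t/2}\,y(t/2)+\int_{t/2}^tP'_{t-r}\,\dot y(r)\,\mathrm dr.
$$
The first two terms are bounded in $H^{k+1}$, because the semigroup acts for time at least $t/2$. So is the third, because $(t-r)^{-1/2}$ is integrable. Both $D_t[h]f$ and $L'D_t[h]f$ are therefore bounded in $H^k$, and the elliptic estimate gives the bound in $H^{k+2}$. ∎

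**Lemma B.2 (Recovering an operator from finitely many tests).** *There is $J$ such that, for each $\theta\in\Theta_R$, there exist fields $g_0,\dots,g_J$ with $\|g_j\|_s\le C$ and*
$$
h=\sum_{j\le J}g_j\,L_hu_j\qquad\text{for all }h\in H^{-s}.
$$

*Proof.* Write $\mathsf Ju=(\nabla^2u,\nabla u)$, so that $L_hu=\langle h,\mathsf Ju\rangle$ pointwise. Fix $\theta$ and $x$. We first show that the vectors $\mathsf Ju_j(x)$ span $\operatorname{Sym}_d\times\mathbb R^d$.

Suppose $\ell(u)=\langle v,\mathsf Ju(x)\rangle$ vanishes on every $u_j$. This functional is continuous on $H^s$, since $s>2+d/2$. By density of the tests, $\ell(P_tf)=0$ for all $t\in\operatorname{supp}\nu$ and $f\in H^s$. The semigroup property extends this to all large $t$, and analyticity extends it to all $t>0$. Letting $t\to0$ gives $\ell=0$, so $v=0$.

Now let $G_J=\sum_{j\le J}\mathsf Ju_j\otimes\mathsf Ju_j$. This matrix is continuous in $(\theta,x)$. The sets on which it is positive definite form an increasing open cover of the compact set $\Theta_R\times\mathbb T^d$. Hence $G_J\ge cI$ everywhere for some $J$.

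The fields $g_j=G_J^{-1}\mathsf Ju_j$ are bounded in $H^s$. They satisfy the identity for smooth $h$, and by continuity for all $h\in H^{-s}$. ∎

**Lemma B.3 (Divergence between observed chains).** *If $\theta,\theta'\in\Theta_R$ have the same invariant density, the Kullback-Leibler divergence between the laws of the data is at most*
$$
Cn\Big(\|\theta'-\theta\|_{-2}^2+\|\overleftarrow\theta'-\overleftarrow\theta\|_{-2}^2\Big).
$$

*Proof.* The gaps and the initial state have the same law under both parameters. Apply the chain rule, bound each conditional divergence by the $\chi^2$-divergence, and use the density bounds of §B.1. This bounds the divergence by
$$
Cn\sup_{t\in[t_-,t_+]}\|P'_t-P_t\|_{\rm HS}^2,
$$
with the Hilbert-Schmidt norm taken in $L^2(p)$. Write
$$
P'_t-P_t=(P'_{t/2}-P_{t/2})P_{t/2}+P'_{t/2}(P'_{t/2}-P_{t/2}).
$$
By (6) and Lemma B.1 with $k=-2$, the operator $(P'_{t/2}-P_{t/2})P_{t/4}$ has norm at most $C\|\theta'-\theta\|_{-2}$ on $L^2$. Since $P_{t/4}$ has a bounded kernel, the first summand has Hilbert-Schmidt norm at most $C\|\theta'-\theta\|_{-2}$.

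The adjoint of the second summand is $(\overleftarrow P'_{t/2}-\overleftarrow P_{t/2})\overleftarrow P'_{t/2}$. The same argument for the reversed parameters bounds its Hilbert-Schmidt norm by $C\|\overleftarrow\theta'-\overleftarrow\theta\|_{-2}$. ∎
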